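\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\St}{\mathrm{St}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\sk}{skew}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}

\begin{document}
\title{The inductive Fr\'echet mean on the Stiefel manifold:\\
Strong consistency without a support condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inductive Fr\'echet mean averages manifold-valued data in one pass, by taking a short geodesic step towards each new sample. Chakraborty and Vemuri proved its weak consistency on the Stiefel manifold $\St(p,n)$ for Gaussian samples confined to a ball of radius less than $\pi/(2\sqrt2)$. The Gaussian distribution itself has full support. We prove that the same recursion converges almost surely to the location parameter of the untruncated Gaussian in two regimes: for every scale $\sigma$ when $n\ge n_0(p)$, and for all $p<n$ when $n\sigma^2$ is below an absolute constant. The main step is to show that all other critical points of the Fr\'echet function are strict saddles. We also determine the rate. The estimator is asymptotically normal when $n\sigma^2$ is small, and it loses the rate $N^{-1/2}$ when $n\sigma^2$ is large. A corrected one-pass estimator attains the Cram\'er--Rao bound for all $p<n$ and all $\sigma$.
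\end{abstract}

\section{Introduction}

Orthonormal frames occur as data in vision, signal processing and medical imaging, and their natural average is the Fr\'echet mean (FM). For streaming data one would like to update this average without solving an optimization problem at each step. The inductive mean does so by moving a fraction $1/(k+1)$ of the way to the $(k+1)$st sample. Sturm \cite{Sturm} proved a law of large numbers for it in nonpositive curvature. Chakraborty and Vemuri \cite{CV} studied it on the Stiefel manifold under the name \emph{StiFME}. Their main result (Theorem 4.1 of the arXiv version) is weak consistency for Gaussian samples supported in a regular geodesic ball of radius less than $\pi/(2\sqrt2)$.

In positive curvature, the consistency theorems for this recursion that we know of all have a hypothesis of this kind. Arnaudon, Dombry, Phan and Yang \cite{ADPY} proved almost sure convergence and a central limit theorem in a regular ball. Brunel and Serres \cite{BS} gave finite sample bounds under a support condition. Boukhateb, Brunel and Stromme \cite{BBS} recently obtained such bounds on all balls of radius less than $\pi/(2\sqrt\kappa)$ in CAT($\kappa$) spaces, and this radius is optimal for bounds that are uniform over distributions. Results that allow larger supports address other questions. Arnaudon and Miclo \cite{AM} add annealed noise to the algorithm. Hotz, Le and Wood \cite{HLW} study the global empirical minimizer. Said and Manton \cite{SM} prove uniqueness of the global minimizer for low temperature Gibbs laws on compact simply connected symmetric spaces.

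A Gaussian distribution never satisfies the support hypothesis, however small its scale. Without that hypothesis, the recursion can reach any part of the manifold and the samples fall on both sides of its cut locus. Uniqueness of the FM is then not enough, because any other strict local minimum of the Fr\'echet function could trap the recursion.

\subsection{Key Contributions}

We treat the untruncated Gaussian $\mathcal N(\mu,\sigma)$ on $\St(p,n)$ under either of the conditions
\[
\text{(A)}\quad n\sigma^2\le c_0,\qquad\qquad
\text{(B)}\quad n\ge n_0(p),\ \ \sigma>0\text{ arbitrary}.
\]
Here $c_0\in(0,1]$ is an absolute constant. Our results are as follows.
(i) Under (A) or (B), every critical point of the Fr\'echet function other than $\mu$ is a strict saddle (Theorem \ref{landscape}).
(ii) Under (A) or (B), the unmodified StiFME converges to $\mu$ almost surely. We find its exact rate exponent and, in the fast regime, its limit law (Theorem \ref{main}).
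(iii) For all $p<n$ and every known $\sigma$, a corrected one-pass estimator is strongly consistent and efficient (Theorem \ref{efficient}).

Condition (A) does not force the data to be close to $\mu$. When $n\sigma^2=c_0$, Proposition \ref{basic} shows that their mean squared distance to $\mu$ is at least $c_0p/4$, while the squared diameter of the manifold is at most $\pi^2p$. Condition (B) includes distributions arbitrarily close to the uniform one. The constants $c_0$ and $n_0(p)$ come from arguments by contradiction, and we do not compute them.

Most of the work is in (i). The passage to (ii) follows known principles: convergence of iterates through a gradient inequality \cite{Tadic,QJM}, definability of integrals as a source of that inequality \cite{PCP}, and avoidance of saddles \cite{Pem,RT,HKKM}. We give proofs because our function is only shown to be $C^2$ and its critical points need not be isolated. Comparing two trajectories near a saddle is an idea used in \cite{Jin}. The correction in (iii) is a running version of Le Cam's one-step estimator \cite[Section 5.7]{vdV}.

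Section \ref{background} collects the geometry. Section \ref{gauss} studies the Gaussian distribution and its Fr\'echet function, and Section \ref{inductive} the estimators. Section \ref{examples} works out two examples, and Section \ref{conclusions} says what remains open.

\section{Mathematical Background: The Stiefel manifold as a quotient of $SO(n)$}\label{background}

Throughout, $1\le p<n$ and $\|\cdot\|$ is the Euclidean or operator norm. For square matrices let $\ip AB=\frac12\tr(A^TB)$ and $|A|^2=\ip AA$, so that $|\ip W{AB}|\le\|W\||A||B|$. Put $a\wedge b=ba^T-ab^T$. For $W,\xi\in\so(n)$,
\begin{equation}\label{wedge}
\ip W{a\wedge b}=b^TWa,\qquad \ip W{[\xi,a\wedge b]}=b^T[W,\xi]a.
\end{equation}

{\bf Geodesics and logarithms:} We give $\St(p,n)=\{X\in\mathbf R^{n\times p}:X^TX=I\}$ the canonical metric, that of the quotient $SO(n)/SO(n-p)$ \cite{EAS}. As in the consistency proof of \cite{CV}, we work with the exact geodesics of this quotient. The curvature is nonnegative, the dimension is at least $np/2$, and $O(n)\times O(p)$ acts by isometries. Let
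\[
\fm_X=\{W\in\so(n):(I-XX^T)W(I-XX^T)=0\}.
\]
This is the orthogonal complement of $\{\eta\in\so(n):\eta X=0\}$. The map $W\mapsto WX$ is an isometry from $\fm_X$ onto the tangent space, and the corresponding geodesic is $e^{sW}X$. In a basis with $X=\binom I0$, the elements of $\fm_X$ are
\begin{equation}\label{blocks}
W=\begin{pmatrix}\Omega&-B^T\\B&0\end{pmatrix},\qquad\Omega\in\so(p).
\end{equation}
We have
\[
d(X,Y)=\min\{|W|:W\in\so(n),\ e^WX=Y\}.
\]
We call any minimizer a \emph{logarithm} and denote it by $L(X,Y)$. It lies in $\fm_X$ and has operator norm at most $\pi$. Its rank is at most $2p$, so $|L(X,Y)|\le\pi\sqrt p$. Its negative is a logarithm for $(Y,X)$. Off the cut locus, which has measure zero, it is unique and continuous. Write $u=d^2/2$.

The maps $\exp:\so(n)\to SO(n)$ and $g\mapsto gX$ are $1$-Lipschitz. Hence, for all $V,\xi\in\so(n)$,
\begin{gather}
d(e^\xi X,e^VX)\le|V-\xi|,\label{lip}\\
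u(e^\xi X,Y)=u(X,e^{-\xi}Y)\le u(X,Y)-\ip{L(X,Y)}\xi+\tfrac12|\xi|^2.\label{upper}
\end{gather}

{\bf Geometry in the operator norm:} The next lemma has constants independent of the dimension. Logarithms of frames that are close in operator norm were constructed by Zimmermann \cite{Zim}. We also need their minimality and a comparison with distant points. The radius is not optimized.

\begin{lemma}\label{local}
Let $\delta=1/200$ and $\|X-Y\|\le\delta$. Then $W=L(X,Y)$ is unique and $\|W\|\le4\|X-Y\|$. For every $X'\in\St(p,n)$ and all logarithms $\xi=L(X,X')$ and $V=L(X',Y)$,
\begin{equation}\label{lower}
u(X',Y)\ge u(X,Y)-\ip W\xi+\tfrac1{20}|\xi|^2,\qquad |V-W|\le4|\xi|.
\end{equation}
\end{lemma}

\begin{proof}
Take $X=\binom I0$ and put $\epsilon=\|X-Y\|$. For an $n\times p$ matrix $U=\binom{U_1}{U_2}$, let $\Pi_X(U)$ be the matrix \eqref{blocks} with $\Omega=\sk U_1$ and $B=U_2$. Then $\|\Pi_X(U)\|\le2\|U\|$, so
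\[
W\mapsto\Pi_X(Y-X)-\Pi_X\big((e^W-I-W)X\big)
\]
is a contraction of $\{W\in\fm_X:\|W\|\le4\epsilon\}$. Let $W$ be its fixed point. Then $\Pi_X(Y-e^WX)=0$, so $Y-e^WX=XS$ with $S$ symmetric. Both frames are orthonormal, so $\sym((Y+e^WX)^TXS)=0$. This gives $2\|S\|\le5\epsilon\|S\|$, and thus $e^WX=Y$.

The function $\phi=\arccos^2$ is convex on $[-1,1]$, with $\phi'(\cos\theta)=-2\theta/\sin\theta$, and $|V|^2=\frac12\tr\phi(\sym e^V)$. Put $\Theta=(W^TW)^{1/2}$, $Q=e^{-V}e^W$ and $q=|I-Q|$. Klein's inequality $\tr\phi(B)\ge\tr\phi(A)+\tr(\phi'(A)(B-A))$ gives
\[
\tfrac12|V|^2-\tfrac12|W|^2\ge\tfrac12\tr\big((\Theta\cot\Theta+W)(I-Q^T)\big)\ge\tfrac14q^2-\ip WQ.
\]
The last step uses that $\sym(I-Q)$ is positive semidefinite with trace $q^2$.

Since $QX=X'$, we have $|\xi|\le\pi q/2$ and $Q=e^\xi K$ with $KX=X$. Then $\ip WK=0$, $|K-I|\le q+|\xi|$, and
\[
Q-K-\xi=(e^\xi-I)(K-I)+(e^\xi-I-\xi).
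\]
So $|\ip W{Q-\xi}|\le6\|W\|q^2\le q^2/8$, and
\begin{equation}\label{calib}
\tfrac12|V|^2\ge\tfrac12|W|^2-\ip W\xi+\tfrac18q^2.
\end{equation}
For $|x|\le\pi$ and $|y|\le1/50$ we have $|x-y|\le2|e^{ix}-e^{iy}|$. Expanding in eigenbases of $V$ and $W$ gives $|V-W|\le2|e^V-e^W|=2q$.

With $X'=X$, these two inequalities show that $W$ is the unique logarithm. For general $X'$, \eqref{calib} and $q\ge2|\xi|/\pi$ give the first part of \eqref{lower}. Comparing \eqref{calib} with \eqref{upper} gives $q\le2|\xi|$, and hence the second part.
\end{proof}

\section{Gaussian distribution on the Stiefel manifold}\label{gauss}

Following \cite{CV}, $\mathcal N(\mu,\sigma)$ has density $f(Y)=C(\sigma)^{-1}\exp(-u(\mu,Y)/\sigma^2)$. We use this density on the whole manifold. For $Y\sim\mathcal N(\mu,\sigma)$ and a point $X$, write
\[
Z=L(\mu,Y),\quad W=L(X,Y),\quad F(X)=\E\,u(X,Y),\quad\ell(X)=\E W.
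\]

\subsection{The Fr\'echet function and the Fisher information}

Define $H$ on $\fm_\mu$ by $H\xi=\sigma^{-2}\E[Z\ip Z\xi]$, and let $h$ be its least eigenvalue. The score is $Z/\sigma^2$, so the Fisher information is $H/\sigma^2$.

\begin{proposition}\label{basic}
The following hold for all $p<n$ and $\sigma>0$.
\begin{enumerate}
\item[(i)] $\E e^{\ip Z\xi}\le e^{\sigma^2|\xi|^2/2}$ for $\xi\in\so(n)$, and $\PP(\|Y-\mu\|>r)\le81^ne^{-r^2/(8\sigma^2)}$.
\item[(ii)] $F$ is $C^2$, its unique minimizer is $\mu$, and $\grad F(X)=-\ell(X)X$. For $\xi\in\so(n)$,
\begin{equation}\label{dell}
\tfrac d{ds}\big|_{0}\,\ell(e^{s\xi}X)=[\xi,\ell(X)]-\sigma^{-2}\E[W\ip Z\xi].
\end{equation}
\item[(iii)] $\E Y=\alpha\mu$ with $\alpha>0$. The operator $H$ multiplies the blocks $\Omega$ and $B$ of \eqref{blocks} by scalars $h_1,h_2\in[\alpha,1]$, and
\[
1-\tfrac12(n-1)\sigma^2\le h\le 2\pi^2/(n\sigma^2).
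\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By \eqref{upper},
\begin{equation}\label{ratio}
f(e^{-\xi}Y)\ge f(Y)\exp\big(\sigma^{-2}(\ip Z\xi-|\xi|^2/2)\big).
\end{equation}
Integrate and rescale $\xi$ to get the first claim. Next, $\|Y-\mu\|\le\|Z\|\le2\max b^TZa$, where $a,b$ range over a $\frac14$-net of the unit sphere with at most $9^n$ points. A union bound gives the second claim.

(ii) The function $u$ is Lipschitz, and it is smooth off the cut locus. Dominated convergence gives the gradient. After a change of variables it also gives, for bounded Borel $\psi$,
\begin{equation}\label{stein}
\tfrac d{ds}\big|_0\,\E\psi(e^{s\xi}Y)=\sigma^{-2}\E[\psi(Y)\ip Z\xi].
\end{equation}
Apply this to $\ell(e^{s\xi}X)=e^{s\xi}\,\E L(X,e^{-s\xi}Y)\,e^{-s\xi}$ to get \eqref{dell}. Its right side is continuous in $X$, so $F$ is $C^2$. Finally, $(F(X)-F(\mu))/\sigma^2$ is the Kullback--Leibler divergence between $\mathcal N(\mu,\sigma)$ and $\mathcal N(X,\sigma)$, which is positive for $X\ne\mu$.

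(iii) Take $\mu=\binom I0$. For $Q=\mathrm{diag}(Q_1,Q_2)\in O(p)\times O(n-p)$, the map $Y\mapsto QYQ_1^T$ preserves the law of $Y$ and conjugates $Z$ by $Q$. Signed permutations give the stated forms of $\E Y$ and $H$.

By (i), $h_i\le1$ and $\alpha\ge1-\frac12\E\|Ze_1\|^2\ge1-\frac12(n-1)\sigma^2$. Use \eqref{stein} with $\psi(Y)=\tr((\xi\mu)^TY)$ and sum over an orthonormal basis of $\fm_\mu$. This shows that $\alpha$ is a positive multiple of $\E\tr(\mu^T\Theta\sin\Theta\,\mu)>0$, where $\Theta=(Z^TZ)^{1/2}$.

Let $Z_i$ and $\Pi_i(Y)$, $i=1,2$, be the two block components of $Z$ and $\Pi_\mu(Y)$. Since $\Pi_1(e^{Z_2}\mu)=0$, we have $|\Pi_1(Y)|\le|e^Z-e^{Z_2}|\le|Z_1|$. The lower block of $Y$ is $B\int_0^1\mu^Te^{sZ}\mu\,ds$, so also $|\Pi_2(Y)|\le|Z_2|$. If $d_i$ is the dimension of the $i$th component, \eqref{stein} with $\psi=\Pi_i$ gives
\[
\alpha d_i=\sigma^{-2}\E\ip{\Pi_i(Y)}{Z_i}\le h_id_i.
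\]
Lastly, $hnp/2\le\tr H=\sigma^{-2}\E|Z|^2\le\pi^2p/\sigma^2$.
\end{proof}

By \eqref{dell}, at every point $X$,
\begin{equation}\label{second}
\tfrac{d^2}{ds^2}\big|_0F(e^{s\xi}X)=\sigma^{-2}\E[\ip W\xi\ip Z\xi].
\end{equation}
At a critical point, \eqref{dell} gives, for all $\xi,\eta\in\so(n)$,
\begin{equation}\label{hess}
\Hess F(\xi X,\eta X)=\sigma^{-2}\E[\ip Z\xi\ip W\eta].
\end{equation}
In particular $\Hess F(\mu)=H$. We call a critical point \emph{stable} if its Hessian is positive semidefinite, and a \emph{strict saddle} otherwise.

\begin{theorem}\label{landscape}
There are an absolute constant $c_0\in(0,1]$ and integers $n_0(p)$ with the following property. If (A) $n\sigma^2\le c_0$ or (B) $n\ge n_0(p)$, then $\mu$ is the only stable critical point of $F$.
\end{theorem}

Both cases are proved by contradiction, along a sequence of parameters $(p,n,\sigma)$ and stable critical points $X$. We suppress the index and pass to subsequences freely. The notation $A\approx B$ means that $\|A-B\|\to0$ in probability. For uniformly bounded quantities this implies convergence in mean. ``Deterministic'' objects may depend on the index but not on $Y$.

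The next proposition is used in both cases. It says that, at a stable point, a coordinate of $W$ cannot jump across a part of the cut locus that divides the mass.

\begin{proposition}\label{jump}
Suppose that $p\sigma^2\to0$ and that there are sets $\cG$ with $\PP(Y\in\cG)\to1$ such that:
\begin{enumerate}
\item[(a)] for each $\eta>0$ there is $K$ such that, eventually, any two subsets of $\cG$ of probability at least $\eta$ are at distance less than $K\sigma$;
\item[(b)] for some constant $C_1$, eventually $|L(X,Y)-L(X,Y')|\le C_1$ whenever $Y,Y'\in\cG$ and $d(Y,Y')\le1$.
\end{enumerate}
Then $b^TWa\approx0$ for all deterministic vectors $a,b$ of norm at most $1$.
\end{proposition}

\begin{proof}
Let $\xi=a\wedge b$. The variable $\ip W\xi$ is bounded by $\pi$ and has mean zero. If the claim fails, then for some $\eta>0$ the sets
\[
\cG_+=\cG\cap\{\ip W\xi\ge\eta\},\qquad\cG_-=\cG\cap\{\ip W\xi\le0\}
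\]
both have probability at least $3\eta$ along a subsequence. By (a) and Proposition \ref{basic}(i), for a large constant $K$ the set
\[
\mathcal B=\{Y\in\cG_+:d(Y,\cG_-)<K\sigma,\ |\ip Z\xi|\le K\sigma\}
\]
has probability at least $\eta$.

Write $U=u(X,\cdot)$ and $s=(C_1K+2)\sigma/\eta$. For $Y\in\mathcal B$ choose $Y'=e^\zeta Y\in\cG_-$ with $|\zeta|<K\sigma$, and let $W'=L(X,Y')$. In the norm $|\cdot|$ we have $\log(e^{s\xi}e^{-\zeta})=s\xi-\zeta+O(\sigma^2)$. Also $|W'|\sigma^2=o(\sigma)$. Use \eqref{upper} from $Y$ to $Y'$ and then from $Y'$ to $e^{s\xi}Y$:
\[
U(e^{s\xi}Y)-U(Y)\le\ip{W-W'}\zeta+s\ip{W'}\xi+o(\sigma)\le C_1K\sigma+o(\sigma).
\]
Also $U(e^{-s\xi}Y)-U(Y)\le-s\eta+o(\sigma)$. Define
\[
J_r(Y)=1-r^{-2}\big(U(e^{r\xi}Y)+U(e^{-r\xi}Y)-2U(Y)\big),
\]
which is nonnegative by \eqref{upper}. We have shown that $J_s\ge\sigma/s^2\to\infty$ on $\mathcal B$.

On the other hand, for every integer $k\ge1$,
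\[
J_s(Y)=\sum_{|i|<k}\frac{k-|i|}{k^2}\,J_{s/k}(e^{is\xi/k}Y).
\]
By \eqref{ratio} there is a constant $C_2$ such that $f(Y)\le C_2f(e^{r\xi}Y)$ for $Y\in\mathcal B$ and $|r|\le s$. Hence $\E[J_s1_{\mathcal B}]\le C_2\E J_{s/k}$. As $k\to\infty$, the right side tends to $C_2(1-\Hess F(\xi X,\xi X))\le C_2$. This is a contradiction.
\end{proof}

\subsection{Stable critical points when $n\sigma^2$ is small}

\begin{lemma}\label{near}
If $n\sigma^2$ is below an absolute constant, then $\mu$ is the only critical point $X$ with $\|X-\mu\|\le\delta/2$.
\end{lemma}

\begin{proof}
In this proof $c$ and $C$ are absolute constants. Proposition \ref{basic} gives $h\ge\frac12$ and $\epsilon:=\PP(\|Y-\mu\|>\delta/2)\le e^{-c/\sigma^2}$. Let $\xi=L(\mu,X)$. When $\|Y-\mu\|\le\delta/2$, apply \eqref{lower} at $\mu$ and at $X$ and add, to get $\ip{Z-W}\xi\ge|\xi|^2/10$. Since $\E Z=\E W=0$,
\[
0\ge(1-\epsilon)|\xi|^2/10-2\pi\sqrt n\,\epsilon|\xi|.
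\]
So $|\xi|\le C\sqrt n\,\epsilon$. The second part of \eqref{lower} now gives $\E|L(e^{s\xi}\mu,Y)-Z|\le C\sqrt n\,\epsilon$ for $0\le s\le1$. By \eqref{second},
\[
\tfrac{d^2}{ds^2}F(e^{s\xi}\mu)\ge(\tfrac12-Cn\sigma^{-2}\epsilon)|\xi|^2\ge\tfrac14|\xi|^2,
\]
because $n\sigma^{-2}\epsilon\le\sigma^{-4}e^{-c/\sigma^2}$. The first derivative vanishes at $s=0$ and at $s=1$, so $\xi=0$.
\end{proof}

To handle distant points, we show that a rotation which nearly preserves the endpoints of a geodesic, but moves the geodesic itself, produces a very negative second variation.

\begin{lemma}\label{variation}
Let $W=L(X,Y)$, and let $\xi,\kappa\in\so(n)$ have rank at most $2$ and $|\xi|,|\kappa|\le1$. Put $\kappa'=e^{-W}\kappa e^W$ and $\epsilon=\|(\kappa-\kappa')X\|+\|[\kappa,\kappa']X\|$. There is an absolute constant $C$ such that, for every $t\ge1$,
\[
\limsup_{s\to0}\frac{u(e^{s\xi}X,Y)+u(e^{-s\xi}X,Y)-2u(X,Y)}{s^2}
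\le1-2t|\ip W{[\xi,\kappa]}|+Ct^2\epsilon.
\]
\end{lemma}

\begin{proof}
Write $\kappa-\kappa'=\nu+\eta$ with $\nu\in\fm_X$ and $\eta X=0$. Put $V_s=e^{s\kappa}We^{-s\kappa}$ and $X_s=e^{-V_s}Y=e^{s\kappa}e^{-s\kappa'}X$. Let $\zeta_s=\log(e^{s\xi}e^{s\eta}e^{s\kappa'}e^{-s\kappa})$. Then $e^{\zeta_s}X_s=e^{s\xi}X$, so \eqref{lip} gives
\[
u(e^{s\xi}X,Y)\le\tfrac12|V_s-\zeta_s|^2,
\]
with equality at $s=0$. The Baker--Campbell--Hausdorff formula gives
\[
\zeta_s=s(\xi-\nu)+\tfrac12s^2\big([\kappa,\kappa']-[\xi+\eta,\nu]\big)+O(s^3).
\]
Since $|V_s|$ is constant, the second derivative of the upper bound at $0$ is
\[
|\xi-\nu|^2-2\ip{[\kappa,W]}{\xi-\nu}-\ip W{[\kappa,\kappa']-[\xi+\eta,\nu]}.
\]
If $A\in\so(n)$ has rank at most $4$, its component in $\fm_X$ has rank at most $8$ and operator norm at most $2\|AX\|$. This applies to $\kappa-\kappa'$ and to $[\kappa,\kappa']$. Recall that $W\in\fm_X$ and $\|W\|\le\pi$. If we replace $\kappa$ by $\pm t\kappa$, the last display therefore becomes $|\xi|^2\mp2t\ip W{[\xi,\kappa]}+O(t^2\epsilon)$. Choose the better sign.
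\end{proof}

\begin{proof}[Proof of Theorem \ref{landscape} under (A)]
Suppose that no $c_0$ works. By Lemma \ref{near}, there is a sequence with $n\sigma^2\to0$ and stable critical points satisfying $\|X-\mu\|>\delta/2$. Proposition \ref{basic}(i) gives $Y\approx\mu$. Write $g=e^W$ and $\Theta=(W^TW)^{1/2}$. Take a singular value decomposition $X-\mu=\sum_is_iz_iv_i^T$ with $s_1\ge s_2\ge\cdots$, and put $s_i=0$ for $i>p$.

\emph{Step 1: the first order condition.} Let $v$ be a deterministic unit vector and $x=Xv$. Since $\E W=0$,
\[
\E\,x^T\Theta\sin\Theta\,x=\E(Wx)^Tgx=\E(Wx)^T(Y-\mu)v\to0.
\]
On $[0,\pi]$ we have $\sin^2\theta\le\theta\sin\theta$, and $\|(g-g^{-1})x\|^2=4x^T\sin^2\Theta\,x$. So $g^{-1}Xv\approx gXv\approx\mu v$, and hence $g\mu v\approx Xv$. Therefore, whenever $s_i$ stays bounded away from zero,
\begin{equation}\label{minus}
gz_i\approx-z_i,\qquad gWz_i\approx-Wz_i,\qquad\|Wz_i\|\approx\pi.
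\end{equation}
The last relation follows from the first because $\|W\|\le\pi$.

\emph{Step 2: the second order condition.} In Lemma \ref{variation}, let $\xi$ be deterministic and let $\kappa$ depend on $Y$. The difference quotients are at most $1$ by \eqref{upper}. Fatou's lemma and stability give $0\le1-2t\,\E|\ip W{[\xi,\kappa]}|+Ct^2\E\epsilon$. Since $t\ge1$ is arbitrary,
\begin{equation}\label{commute}
\epsilon\approx0\quad\Longrightarrow\quad\ip W{[\xi,\kappa]}\approx0.
\end{equation}

\emph{Step 3: $s_3\to0$.} Otherwise \eqref{minus} holds for $i=1,2,3$ along a subsequence. Take $\xi=z_1\wedge z_2$, $b=[W,\xi]z_1/(2\pi)$ and $\kappa=z_1\wedge b$. The vector $2\pi b-Wz_2$ is a bounded combination of $z_1$ and $z_2$. So $gb\approx-b$, $\kappa'\approx\kappa$ and $\epsilon\approx0$. By \eqref{wedge} and \eqref{commute}, $2\pi\|b\|^2\approx0$. Thus $Wz_2$ is asymptotically in the span of $z_1,z_2$. By the same argument it is asymptotically in the span of $z_3,z_2$. It is orthogonal to $z_2$, so $Wz_2\approx0$. This contradicts \eqref{minus}.

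\emph{Step 4: Proposition \ref{jump} applies.} Let $\cG=\{\|Y-\mu\|\le\delta/5\}$. By Lemma \ref{local}, points $Y,Y'\in\cG$ have a unique midpoint $M$, and $\|M-\mu\|\le\delta$. Applying \eqref{lower} twice at the pair $(M,\mu)$ gives
\[
f(M)^2\ge f(Y)f(Y')\exp\big(d^2(Y,Y')/(40\sigma^2)\big).
\]
We use the Pr\'ekopa--Leindler inequality for nonnegative Ricci curvature \cite{CMS}: if nonnegative integrable functions satisfy $f_2(M)^2\ge f_0(Y)f_1(Y')$ whenever $M$ is a midpoint of $Y$ and $Y'$, then $(\int f_2)^2\ge\int f_0\int f_1$. It yields
\[
\PP(\mathcal B)\PP(\mathcal B')\le\exp\big(-d^2(\mathcal B,\mathcal B')/(40\sigma^2)\big)
\]
for $\mathcal B,\mathcal B'\subset\cG$. This proves (a).

For (b), we construct $X_0$ with $\|X_0-\mu\|\to0$ and $d(X_0,X)\le\pi\sqrt2$. If $p\le2$, take $X_0=\mu$. Otherwise let $V=(v_3,\dots,v_p)$. Lemma \ref{local} on $\St(p-2,n)$ gives a rotation $Q$ with $Q\mu V=XV$ and $\|Q-I\|\le4s_3$. Put $X_0=Q\mu$. The vectors $X_0v_1,X_0v_2,Xv_1,Xv_2$ lie in a subspace of dimension $3$ or $4$ orthogonal to $XV$. A rotation of that subspace takes $X_0$ to $X$, so $d(X_0,X)\le\pi\sqrt2$.

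Eventually $\|X_0-Y\|\le\delta$ for all $Y\in\cG$. Three applications of the second part of \eqref{lower} then give
\[
|L(X,Y)-L(X,Y')|\le8\pi\sqrt2+4d(Y,Y')\qquad(Y,Y'\in\cG),
\]
which proves (b).

\emph{Step 5: conclusion.} Let $w=Wz_1/\pi$, so $\|w\|\approx1$. By Proposition \ref{jump}, $b^Tw\approx0$ for every bounded deterministic $b$. Together with $s_3\to0$, this gives $(X-\mu)^Tw\approx0$. By \eqref{minus}, $(X+Y)^Tw=X^T(I+g^{-1})w\approx0$. Hence $X^Tw\approx0$ and $\mu^Tw\approx0$.

Among the values of $w$ we can therefore choose deterministic vectors $b\perp z_1$ with $\|b\|\le1$, $\|b\|\to1$, $X^Tb\to0$ and $\mu^Tb\to0$. Take $\xi=z_1\wedge b$ and $\kappa=b\wedge w$. Then $\kappa X\approx0$ and $\kappa'X=g^{-1}\kappa Y\approx0$, so $\epsilon\approx0$. But $\xi w\approx0$ and $\xi b=-\|b\|^2z_1$, so
\[
\ip W{[\xi,\kappa]}=w^T(W\xi-\xi W)b\approx-\pi.
\]
This contradicts \eqref{commute}.
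\end{proof}

\subsection{Stable critical points when $n$ is large}

Now fix $p$, let $n\to\infty$, and put $m=n-2p-1$. Suppose that $\beta_n=1/(m\sigma^2)\to\beta\in[0,\infty)$. Define $\theta\in(0,\pi/2]$, $a$ and $\gamma$ by
\[
\cot\theta=\beta\theta,\qquad a=\cos\theta,\qquad\gamma=\frac2{\cos\theta+\theta^{-1}\sin\theta}.
\]

\begin{lemma}\label{laplace}
(i) There is an analytic function $\omega$ on a neighborhood of $aI_p$, with both independent of $n$, such that $X^TL(X,Y)X=\omega(X^TY)$ whenever $X^TY$ lies in that neighborhood. It vanishes on symmetric matrices, and its derivative at $aI$ is $G\mapsto\gamma\sk G$.

(ii) Let $A=\mu^TY$. There are $a_n\to a$ such that $\sqrt m(A-a_nI)$ converges, in total variation and with all moments, to a nondegenerate centered Gaussian matrix $G$.
\end{lemma}

\begin{proof}
(i) For $W$ as in \eqref{blocks}, $X^Te^WX$ is an entire function $\mathcal T(\Omega,S)$ of $\Omega$ and $S=B^TB$, and $\mathcal T(0,S)=\cos\sqrt S$. Pairs with the same $T=X^TY$ are congruent under $O(n)$. For $n\ge2p$ we thus have
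\[
u(X,Y)=D(T):=\min\{\tfrac12|\Omega|^2+\tfrac12\tr S:\ \mathcal T(\Omega,S)=T,\ S\succeq0\}.
\]
The function $D$ is continuous on $\{\|T\|\le1\}$ and independent of $n$.

The projection of $e^{sW}X$ to the Grassmannian has speed $\sqrt{\tr S}$. So $\tr S\ge\sum_i\arccos^2s_i(T)$, where $s_i(T)$ are the singular values. For $T=aI$ it follows that $(0,\theta^2I)$ is the only minimizing pair. By compactness, all minimizing pairs for nearby $T$ are close to this one. The derivative of $\mathcal T$ there is
\[
(\dot\Omega,\dot S)\mapsto\dot\Omega\int_0^1\cos(s\theta)\cos((1-s)\theta)\,ds-\frac{\sin\theta}{2\theta}\dot S
=\frac{\dot\Omega}\gamma-\frac{\sin\theta}{2\theta}\dot S.
\]
The inverse function theorem gives (i). It also shows that, near $aI$, $D$ is analytic and equals $\frac12\tr\arccos^2T$ for symmetric $T$.

(ii) A $p\times p$ block of a uniform frame has density proportional to $\det(I-T^TT)^{m/2}$ \cite[Chapter 7]{Eaton}. So $A$ has density proportional to $e^{-m\mathcal I_{\beta_n}}$ on $\{\|T\|<1\}$, where
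\[
\mathcal I_\beta(T)=\beta D(T)-\tfrac12\log\det(I-T^TT).
\]
The function $\phi(s)=\frac\beta2\arccos^2s-\frac12\log(1-s^2)$ has $\phi''>0$, and its minimum is at $a$. For a minimizing pair, the bound above gives
\[
\mathcal I_\beta(T)\ge\textstyle\sum_i\phi(s_i(T))+\frac\beta2|\Omega|^2\ge p\phi(a).
\]
Equality forces all $s_i(T)=a$. If $\beta=0$, this means $T=0$. If $\beta>0$, equality also forces $\Omega=0$ and $\tr S=p\theta^2$, so $S=\theta^2I$. Thus $aI$ is the unique minimizer.

Its Hessian is positive definite. This is clear for $\beta=0$. For $\beta>0$, the identity $\mathcal I_\beta(T^T)=\mathcal I_\beta(T)$ makes the symmetric and skew directions orthogonal for the Hessian. On symmetric matrices $\mathcal I_\beta=\tr\phi$. For skew $K$, first variation gives $\frac d{ds}D(ae^{sK})=\ip{\omega(ae^{sK})}K$, and so
\begin{equation}\label{skewhess}
\Hess\mathcal I_\beta(aK,aK)=\beta\gamma a|K|^2>0.
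\end{equation}
Let $a_nI$ minimize $\mathcal I_{\beta_n}$. The difference $\mathcal I_{\beta_n}-\mathcal I_\beta$ tends to zero uniformly, and in $C^2$ near $aI$. For large $n$ we therefore have $\mathcal I_{\beta_n}(T)-\mathcal I_{\beta_n}(a_nI)\ge c|T-a_nI|^2$ for all $T$. Rescale by $\sqrt m$ and use dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{landscape} under (B)]
Suppose that no $n_0(p)$ works. Then there are stable critical points $X\ne\mu$ along a sequence $n\to\infty$. By case (A), $n\sigma^2>c_0$. So we may assume that $\beta_n\to\beta<\infty$ and that $X^T\mu$ converges to a matrix $T_0$. By invariance,
\[
Y=\mu A+U(I-A^TA)^{1/2},
\]
where $U$ is a uniform $p$-frame orthogonal to $\mu$ and independent of $A$. Hence $X^TY\approx aT_0$.

\emph{Step 1: $X^TWX\approx0$.} If $\beta=0$, then $a=0$ and this follows from Lemma \ref{laplace}(i). If $\beta>0$, then $\sigma\asymp m^{-1/2}$, and we apply Proposition \ref{jump} with $\cG=\{\|A\|\le(1+a)/2\}$. Condition (b) holds because $p$ is fixed.

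For (a), the law of $(\sqrt m(A-a_nI),\sqrt m\,U)$ is within $o(1)$ in total variation of the product of the laws of $G$ and $\sqrt m\,U$. This product satisfies a Poincar\'e inequality with a constant independent of $n$. For the second factor, this follows from Lichnerowicz's bound on $SO(n-p)$, whose Ricci curvature is of order $n$. So two sets with probabilities bounded below are at distance $O(1)$ in these coordinates. On $\cG$ the map $(A,U)\mapsto Y$ is uniformly Lipschitz, and $d(Y,Y')\le4\sqrt p\|Y-Y'\|$ for nearby points by Lemma \ref{local}. This proves (a).

\emph{Step 2: $X=\mu Q$ with $Q\to I$.} By Step 1, with $S$ as in the proof of Lemma \ref{laplace},
\[
Y\approx X\cos\sqrt S+(I-XX^T)WX\,\frac{\sin\sqrt S}{\sqrt S}.
\]
So $aT_0$ is symmetric. As $\|S\|\le\pi^2$, we get $\sqrt S\approx\Theta_0:=\arccos(aT_0)$, whose spectrum lies in $(0,\pi)$.

Let $R$ be the orthogonal projector onto the complement of the span of $X$ and $\mu$. Then $RWX\approx RY\Lambda$, where $\Lambda=\Theta_0/\sin\Theta_0$ is symmetric positive definite. Lemma \ref{laplace} gives $\mu^TZ\mu\approx0$, so in the same way $RZ\mu\approx(\theta/\sin\theta)RY$. Also $Y^TRY\approx\sin^2\theta\,I$. Therefore
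\[
\Gamma:=\E[(RZ\mu)^TRWX]\longrightarrow\theta\sin\theta\,\Lambda.
\]

In \eqref{hess} take $\xi=x\wedge b$ and $\eta=x'\wedge b$, and sum over an orthonormal basis $b$ of the range of $R$. The result is $\sigma^{-2}x^T\E[Z^TRW]x'$. By stability, $\E[Z^TRW]$ is symmetric and positive semidefinite. Since $RW=RWXX^T$ and $RZ=RZ\mu\mu^T$, this matrix equals $\mu\Gamma X^T$.

For large $n$, $\Gamma$ is invertible. Symmetry then forces $X$ and $\mu$ to have the same column span, so $X=\mu Q$ with $Q\in O(p)$. Moreover $\Gamma Q^T$ is symmetric positive definite. Hence $Q=(\Gamma\Gamma^T)^{-1/2}\Gamma\to I$.

\emph{Step 3: conclusion.} Since $X\ne\mu$, we can write $Q=e^{rK}$ with $K$ skew, $|K|=1$ and $0<r\to0$. We may assume that $K\to K_0$. Put $\xi=\mu K\mu^T$. The function $s\mapsto F(e^{s\xi}\mu)$ has zero derivative at $0$ and at $r$. By Rolle's theorem and \eqref{second}, for some $s\in(0,r)$ the variables $\ip{L(\mu e^{sK},Y)}\xi$ and $\ip Z\xi$ are uncorrelated; recall that $\E Z=0$.

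These variables are bounded. Outside an event of probability $o(1/m)$, they equal $\ip{\omega(e^{-sK}A)}K$ and $\ip{\omega(A)}K$. By Lemma \ref{laplace}, $m$ times their covariance tends to $\gamma^2\E\ip G{K_0}^2>0$. This is a contradiction.
\end{proof}

\section{Inductive Fr\'echet mean on the Stiefel manifold}\label{inductive}

{\bf The inductive estimator:} Let $X_1,X_2,\dots$ be independent samples from the untruncated distribution $\mathcal N(\mu,\sigma)$. StiFME \cite{CV} is the recursion
\[
\boxed{\ M_1=X_1,\qquad M_{k+1}=\exp\Big(\frac{L(M_k,X_{k+1})}{k+1}\Big)M_k.\ }
\]
All the logarithms that occur are almost surely unique.

\begin{theorem}\label{main}
Suppose that $n\sigma^2\le c_0$, or that $n\ge n_0(p)$ and $\sigma>0$ is arbitrary.
\begin{enumerate}
\item[(i)] Almost surely $M_N\to\mu$, and $d(M_N,\mu)=O(N^{-\rho})$ for every $\rho<\min(h,\frac12)$.
\item[(ii)] If $h>\frac12$, and in particular if $n\sigma^2\le1$, then $\sqrt N\,L(\mu,M_N)$ converges in law to a centered Gaussian with covariance $\sigma^2H(2H-I)^{-1}$.
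\item[(iii)] If $h<\frac12$, and in particular if $n\sigma^2>4\pi^2$, then $N^\rho d(M_N,\mu)$ is not tight for any $\rho>h$.
\end{enumerate}
\end{theorem}

The proof uses two propositions, which hold for all $p<n$ and all $\sigma$. From here on, constants may depend on $p,n,\sigma$.

Let $\varphi_t$ be the flow of $-\grad F$. Put $\Phi=\varphi_{\log2}$, $x_j=M_{2^j}$ and
\[
e_j=\max_{2^j\le N\le2^{j+1}}d\big(M_N,\varphi_{\log(N/2^j)}(x_j)\big).
\]
In the ambient matrix space,
\begin{equation}\label{RM}
M_{k+1}=M_k+\frac{-\grad F(M_k)+\varepsilon_{k+1}}{k+1}+O(k^{-2}),
\end{equation}
where the $\varepsilon_k$ are bounded martingale differences. The gradient is Lipschitz, so the inequalities of Doob and Gronwall give
\begin{equation}\label{track}
\E[e_j\mid x_j]\le C2^{-j/2}.
\end{equation}
By equivariance, $C$ does not depend on $\mu$. By Markov's inequality and Borel--Cantelli, almost surely $e_j=O(2^{-\rho j})$ for every $\rho<\frac12$.

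\begin{proposition}\label{converge}
Almost surely, $M_N$ converges to a critical point of $F$.
\end{proposition}

\begin{proof}
The distance is the minimum of $|W|$ subject to $e^WX=Y$ and $\|W\|\le\pi$. Hence $u$ and $f$ are globally subanalytic. Parameterized integrals of such functions are sums of products of globally subanalytic functions and their logarithms \cite[Theorem 1.3]{CM}. Integrating in semialgebraic charts, we see that $F$ is definable in the o-minimal structure $\mathbf R_{\mathrm{an},\exp}$.

Kurdyka's inequality \cite{Kur} therefore applies to $\mathcal E(X,s)=F(X)+s^2$ for $|s|<2$. It states that, for each level $\mathcal E_*$, there is a positive increasing concave $C^1$ function $\psi$ such that $\psi'(\mathcal E-\mathcal E_*)|\grad\mathcal E|\ge1$ wherever $\mathcal E-\mathcal E_*$ is positive and small.

Put $g_j=|\grad F(x_j)|$, $s_j=2^{-j/8}$ and $\mathcal E_j=\mathcal E(x_j,s_j)$. Along the flow, the norm of the gradient changes by a bounded factor in bounded time. So $F(x_{j+1})\le F(x_j)-cg_j^2+Ce_j$. Since $e_j=o(s_j^2)$ almost surely, for large $j$ we get
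\[
\mathcal E_j-\mathcal E_{j+1}\ge c(g_j+s_j)^2.
\]
Take $\mathcal E_*=\lim\mathcal E_j$. By concavity,
\[
\psi(\mathcal E_j-\mathcal E_*)-\psi(\mathcal E_{j+1}-\mathcal E_*)\ge c'(g_j+s_j).
\]
Thus $\sum g_j<\infty$. The claim follows because $d(M_N,x_j)\le Cg_j+e_j$ for $2^j\le N\le2^{j+1}$.
\end{proof}

The next proposition excludes both convergence to a saddle and too fast a convergence to $\mu$.

\begin{proposition}\label{avoid}
Let $X_*$ be a critical point whose least Hessian eigenvalue $\lambda$ is nonzero. Let $0\le\rho<\frac12$ with $\lambda<\rho$. There is a neighborhood $\mathcal U$ of $X_*$ such that, for every infinite set $\mathcal J$ of positive integers,
\[
\PP\Big(x_i\in\mathcal U\text{ for all large }i,\ \ \sup_{i\in\mathcal J}2^{\rho i}d(x_i,X_*)<\infty\Big)=0.
\]
\end{proposition}

\begin{proof}
Use normal coordinates at $X_*$. Split a vector as $v=v^++v^-$, where $v^+$ is its orthogonal projection on the $\lambda$-eigenspace, and put $q(v)=|v^+|-|v^-|$. Choose $\rho'\in(\lambda,\rho)$ below all the other eigenvalues, and let $\Lambda=2^{-\rho'}$. Since $D\Phi(X_*)=2^{-\Hess F}$, we have $q(D\Phi(X_*)v)\ge\Lambda q(v)+c|v|$. The map $\Phi$ is $C^1$, so on a small ball $\mathcal U$,
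\[
q(\Phi(x')-\Phi(x))\ge\Lambda\,q(x'-x).
\]
Let $\xi X_*$ be a unit $\lambda$-eigenvector. For the location parameter $e^{s\xi}\mu$, the map $\Phi$ becomes $\Phi_s(x)=e^{s\xi}\Phi(e^{-s\xi}x)$. Its $s$-derivative at $(0,X_*)$ is $(1-2^{-\lambda})\xi X_*\ne0$. After shrinking $\mathcal U$, we thus have $q(\Phi_s(x)-\Phi(x))\ge cs$ for $x\in\mathcal U$ and small $s>0$.

Suppose that the probability in the statement is positive. Call a chain started at time $2^j$ \emph{good} if $x_i\in\mathcal U$ for all $i\ge j$ and $2^{\rho i}d(x_i,X_*)$ is bounded along $\mathcal J$. By L\'evy's zero--one law and the Markov property, there are starting points $y_j\in\mathcal U$ from which the chain is good with probability tending to $1$ as $j\to\infty$.

Start a second chain $x'$ from $y_j$. Draw its samples with indices in $(2^j,2^{j+1}]$ from $\mathcal N(e^{s\xi}\mu,\sigma)$, where $s=K2^{-j/2}$ and $K$ is a constant. Draw its later samples from $\mathcal N(\mu,\sigma)$. Each density ratio is $1+O(s)$ and has mean $1$. So the full likelihood ratio has second moment at most $(1+Cs^2)^{2^j}\le e^{CK^2}$. By Cauchy--Schwarz, the second chain is also good with probability tending to $1$.

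Let $e_i'$ be the errors of the second chain, with $e_j'$ measured against the shifted flow. Put $q_i=q(x_i'-x_i)$. When both chains are good,
\[
q_{j+1}\ge cs-C(e_j+e_j'),\qquad q_{i+1}\ge\Lambda q_i-C(e_i+e_i')\quad(i>j),
\]
and $\Lambda^{-i}q_i\to0$ along $\mathcal J$. Summing gives
\[
cK2^{-j/2}\le C\sum_{i\ge j}\Lambda^{j-i}(e_i+e_i').
\]
By \eqref{track} and $\Lambda>2^{-1/2}$, the right side has expectation at most $C'2^{-j/2}$, with $C'$ independent of $K$. If $K>2C'/c$, the last inequality holds with probability less than $\frac12$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) By Proposition \ref{converge}, $M_N$ converges to a critical point. Apply Proposition \ref{avoid} with $\rho=0$ at each strict saddle. Countably many of the resulting neighborhoods cover all strict saddles, so the limit is almost surely stable. By Theorem \ref{landscape}, it is $\mu$. It follows that
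\[
d(x_{j+1},\mu)\le(2^{-h}+o(1))\,d(x_j,\mu)+e_j.
\]
Also $d(M_N,\mu)\le Cd(x_j,\mu)+e_j$ for $2^j\le N\le2^{j+1}$. These bounds give the rate.

(ii) Put $U_k=\Pi_\mu(M_k)$, which agrees with $L(\mu,M_k)$ to first order. By (i) and \eqref{RM}, almost surely
\[
U_{k+1}=(I-\Gamma_k/k)U_k+V_{k+1}/k+o(k^{-3/2}).
\]
Here $\Gamma_k$ is adapted and $\Gamma_k\to H$. The $V_k$ are bounded martingale differences whose conditional covariances tend to $\sigma^2H$. For such a recursion with $h>\frac12$, Fabian's theorem \cite{Fab} states that $\sqrt k\,U_k$ has a centered Gaussian limit whose covariance $\Sigma$ solves $(H-\frac12I)\Sigma+\Sigma(H-\frac12I)=\sigma^2H$. This is the stated covariance.

(iii) Suppose that $N^\rho d(M_N,\mu)$ is tight, and choose $h<\rho_1<\min(\rho,\frac12)$. Then $2^{\rho_1j}d(x_j,\mu)\to0$ in probability, and so almost surely along a deterministic subsequence $\mathcal J$. Since $x_j\to\mu$ and $h>0$, this contradicts Proposition \ref{avoid} at $\mu$.

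The numerical conditions in (ii) and (iii) come from Proposition \ref{basic}(iii).
\end{proof}

{\bf Efficiency:} The Cram\'er--Rao covariance is $\sigma^2H^{-1}$. In case (ii), the asymptotic variance of StiFME in the $i$th block exceeds it by the factor $1+(1-h_i)^2/(2h_i-1)$. For $t=n\sigma^2<1$, this factor is at most $1+t^2/(4-4t)$. In case (iii) even the rate is lost.

Both losses can be repaired in one pass when $\sigma$, and hence $h_1$ and $h_2$, is known. Let $\mathcal P(S)$ be a point of $\St(p,n)$ nearest to $S$ in Frobenius norm, that is, a polar factor of $S$. Let $H_X$ multiply the two blocks of $\fm_X$ by $h_1$ and $h_2$. Define
\[
P_k=\mathcal P\Big(\sum_{i\le k}X_i\Big),\quad
T_k=P_k+\big(H_{P_k}^{-1}L(P_k,X_{k+1})\big)P_k,\quad
\widehat M_N=\mathcal P\Big(\sum_{k<N}T_k\Big).
\]
Only two running sums have to be stored.

\begin{theorem}\label{efficient}
For all $1\le p<n$ and $\sigma>0$, $\widehat M_N\to\mu$ almost surely, and $\sqrt N\,L(\mu,\widehat M_N)$ converges in law to a centered Gaussian with covariance $\sigma^2H^{-1}$.
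\end{theorem}

\begin{proof}
Since $\alpha>0$, the nearest point property gives
\[
\|P_k-\mu\|_F\le2\Big\|(\alpha k)^{-1}\sum_{i\le k}X_i-\mu\Big\|_F.
\]
So $P_k\to\mu$ almost surely and $\E\|P_k-\mu\|^2=O(1/k)$.

The conditional mean of $T_k$ is $\tau(P_k)$, where $\tau(X)=X+(H_X^{-1}\ell(X))X$. We have $\tau(\mu)=\mu$, and \eqref{dell} gives $D\tau(\mu)=0$. Hence $\E\|\tau(P_k)-\mu\|=o(k^{-1/2})$, and these biases sum to $o(\sqrt N)$ in mean.

The variables $T_k-\tau(P_k)$ are bounded martingale differences. Their conditional covariances converge almost surely to the covariance of $(H^{-1}Z)\mu$. Apply the martingale strong law and central limit theorem to the average of the $T_k$. The result follows because $\mathcal P$ is invariant under positive scaling, it is smooth near $\mu$, and its derivative is the identity on the tangent space.
\end{proof}

\section{Examples}\label{examples}

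\subsection{The hypersphere}

One can take $n_0(1)=2$. Let $p=1$, $X\ne\pm\mu$ and $\xi=L(X,\mu)$. Reflection in the hyperplane orthogonal to $\xi X$ reverses the sign of $\ip W\xi$. The density is larger on the side where this quantity is positive, so $\ip{\ell(X)}\xi>0$. At $X=-\mu$, $W$ is almost surely a negative multiple of $Z$, so the Hessian \eqref{hess} is negative definite. Thus Theorem \ref{main} holds on every sphere and for every $\sigma$.

\subsection{The critical scale for tall frames}

Fix $p$, and let $n\to\infty$ with $n\sigma^2\to t\in(0,\infty)$. Lemma \ref{laplace} applies with $\theta\tan\theta=t$. The block $B$ of $Z$ satisfies $B^TB\approx\theta^2I$, so $h_2\to\theta^2/t=\theta\cot\theta$. For $p\ge2$, \eqref{skewhess} gives $\E\ip GK^2=a/(\beta\gamma)$ for skew $K$ with $|K|=1$. Hence
\[
h_1\to\gamma a=\frac{2\theta\cot\theta}{1+\theta\cot\theta}\ge\theta\cot\theta.
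\]
So $h\to\theta\cot\theta$. This limit equals $\frac12$ at $t_*=2\theta_*^2\approx2.717$, where $\theta_*\in(0,\pi/2)$ solves $\tan\theta_*=2\theta_*$. For large $n$, StiFME is therefore strongly consistent on both sides of $t_*$. It is $\sqrt N$-consistent when $t<t_*$, and it is not when $t>t_*$.

\section{Conclusions}\label{conclusions}

The support condition in the theorem of Chakraborty and Vemuri can be dropped, and weak consistency strengthened to almost sure convergence, for every scale when $n\ge n_0(p)$ and in all dimensions when $n\sigma^2\le c_0$. The rate is governed by the least eigenvalue of the Hessian at the mean, which is $\sigma^2$ times the Fisher information.

One case remains open. For each $p\ge2$, Theorem \ref{main} leaves out finitely many $n$ when $n\sigma^2>c_0$. There, Propositions \ref{converge} and \ref{avoid} show that StiFME converges almost surely to a stable critical point, but we have not proved that this point is $\mu$. The estimator of Theorem \ref{efficient} covers that case as well. Explicit values of $c_0$ and $n_0(p)$ would also be of interest.

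\end{document}
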